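# The Critical Coefficient of $f$-Divergence Policy Optimization in Fully Decentralized Cooperative MARL

Claude

*Autonomous unpublished manuscript*

## Abstract

In $f$-divergence policy optimization, $N$ agents with a common reward simultaneously maximize their own critics minus $\omega$ times an $f$-divergence from their current policies. We determine, for every convex $f$ and every $N\ge2$, the smallest $\omega$ that guarantees monotonic improvement. If returns have range $R$, it equals

$$R\sup_{0<|z|\le 1/4}\frac{z^2}{f(1+z)+Nf(1-z/N)}$$

up to absolute constant factors. Under a doubling condition on $f$, we also characterize the divergences for which the iteration is monotone and converges to an exact Markov perfect equilibrium. Equilibria need not be isolated, and an example shows that the doubling condition cannot be dropped. Total variation, for which such an iteration was claimed to improve and converge, either can cycle or need not move. Finally, we prove monotonic improvement in all finite-horizon Dec-POMDPs, and convergence to a Nash equilibrium there after a local reweighting of the critic.

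## 1 Introduction

Fully decentralized multi-agent reinforcement learning (MARL) asks each agent to improve its policy without seeing the policies or actions of its teammates. Changes that help one at a time can hurt when made together, so each agent is penalized for moving. The question is which penalty to use, and how much of it.

Su & Lu (2025) formulated this problem for general $f$-divergences. Their main result, Theorem 4.6, concerns total variation policy optimization (TVPO). It asserts that with $\omega=(N-1)R/N$, values increase at every state and policies converge to a fixed point of the penalized update. It treats one divergence, assumes a commonly observed state, and does not say that the limit is an equilibrium. As we show below, it is also false as stated.

We replace it with three results for the whole formulation.

- **Monotonic improvement (Theorem 4.3).** We give upper and lower bounds on the required coefficient that match up to an absolute constant, uniformly in $f$ and $N$. The coefficient is bounded in $N$ for all the usual smooth divergences. For other divergences it can grow like any power $N^\kappa$ with $0<\kappa\le1$, or be infinite.
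- **Convergence (Theorem 4.4 and Corollary 4.5).** For doubling $f$, the policy sequence has finite length. We give a necessary and sufficient condition on $f$ for monotone convergence to a Markov perfect equilibrium.
- **Partial observability (Theorem 4.7).** Whenever a coefficient independent of $N$ exists, one of the same order works for policies that depend on private histories. It depends on the horizon only through $R$.

As in the original theorem, policies are tabular and critics are exact.

## 2 Related Work

**Fully Decentralized Learning.** Leonardos et al. (2021) and Ding et al. (2022) bound the iteration complexity of Euclidean updates in Markov potential games. The KL case of our iteration is independent natural policy gradient. Fox et al. (2022) prove that it converges when its fixed points are isolated. Alatur et al. (2024) keep that assumption and use a step size corresponding to $\omega=\sqrt N R$. In one-shot games, Cen et al. (2022) already obtain monotonicity for KL with a coefficient independent of $N$. Palaiopanos et al. (2017) prove monotonicity of linear multiplicative weights through the Baum–Eagon inequality, and show that exponential weights can cycle. ***These results concern particular regularizers. Our threshold covers every $f$-divergence and has a matching lower bound.***

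**Mirror Descent and Iterate Convergence.** Deriving finite length from a Łojasiewicz inequality is a classical method (Kurdyka, 1998; Absil et al., 2005). Chen & So (2026) and Chen et al. (2026) extend it to Bregman proximal methods by changes of variables. For KL, our removal of the isolation assumption is close to their work. A general $f$-divergence is not a Bregman divergence, however, and may be neither smooth nor locally quadratic. We use a weighted inequality whose exponent is adapted to $f$.

**Partial Observability.** Kumar & Zilberstein (2010) use expectation-maximization for monotone planning in Dec-POMDPs. We use the underlying logarithmic lower bound (Dayan & Hinton, 1997; Le Roux, 2016), as well as the counterfactual values of Zinkevich et al. (2007). Jordan & Kamgarpour (2026) obtain finite-sample guarantees for independent learning of approximate equilibria, assuming decoupled dynamics, filter stability and coverage. ***Our guarantee is asymptotic and uses exact critics, but it reaches an exact equilibrium without these assumptions.***

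## 3 Preliminaries

**Cooperative Markov Game.** There are $N\ge2$ agents, a finite state set $S$, finite action sets $A_i$, a discount factor $\gamma\in[0,1)$, and a common reward in $[-r_{\max},r_{\max}]$. For a product policy $\boldsymbol\pi$, the functions $V^{\boldsymbol\pi}$ and $Q^{\boldsymbol\pi}$ take values in an interval of length $R=2r_{\max}/(1-\gamma)$.

**Fully Decentralized Critic.** Agent $i$ knows $Q_i^{\boldsymbol\pi}(s,a_i)=\mathbb E_{a_{-i}\sim\pi^{-i}}Q^{\boldsymbol\pi}(s,a_i,a_{-i})$. A policy is a *Markov perfect equilibrium* if no unilateral deviation increases the value at any state. By Bellman optimality, this holds exactly when each $\pi^i(\cdot|s)$ is supported on the maximizers of $Q_i^{\boldsymbol\pi}(s,\cdot)$.

**Divergences.** A *generator* is a convex function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, extended by $f(0)=f(0+)$. Its divergence is $D_f(p'\|p)=\sum_a p(a)f(p'(a)/p(a))$, with the usual lower semicontinuous extension when $p$ has zeros. It is jointly convex. Adding a multiple of $x-1$ to $f$ does not change $D_f$, so we assume $f\ge0$. Write

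$$\phi(z)=f(1+z),\qquad \psi(z)=\phi(z)+\phi(-z).$$

We repeatedly use the following consequence of convexity:

$$\phi(\lambda z)\le\lambda\phi(z)\qquad(0\le\lambda\le1).\tag{1}$$

**Independent Learning.** Fix $\omega>0$. A *step* from $p$ for a critic vector $q$ is any distribution $p'$ that maximizes $\langle p',q\rangle-\omega D_f(p'\|p)$. Comparing with $p$ shows that its *gain* satisfies

$$g:=\langle p'-p,q\rangle\ge\omega D_f(p'\|p)\ge0.\tag{2}$$

In $f$-divergence policy optimization, all agents take a step at all states simultaneously:

$$\pi^i_{t+1}(\cdot|s)\in\arg\max_p\ \langle p,Q_i^{\boldsymbol\pi_t}(s,\cdot)\rangle-\omega D_f\big(p\|\pi^i_t(\cdot|s)\big).\tag{3}$$

The gains are denoted by $g_t^i(s)$. Our guarantees allow arbitrary tie-breaking.

## 4 A Sharp Guarantee for Independent Policy Optimization

Our counterexamples are matrix games $F:\prod_iA_i\to[0,1]$. Each embeds in a Markov game with the given $r_{\max}$ and $\gamma$. At the initial state $s_0$, pay $r_{\max}(2F(\boldsymbol a)-1)$. With probability $F(\boldsymbol a)$, move to an absorbing state with reward $r_{\max}$. Otherwise move to one with reward $-r_{\max}$. Then $Q^{\boldsymbol\pi}(s_0,\boldsymbol a)=R(F(\boldsymbol a)-\frac12)$ for every policy.

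### 4.1 The Limitation of Total Variation

**Proposition 4.1.** *Let $D_f=D_{\rm TV}$. If $\omega\ge R$, every policy is a fixed point of (3), and if $\omega>R$, no other update is possible. If $\omega<R$, there are a matrix game and a full-support initial policy for which (3) enters a cycle of period two with unequal values.*

*Proof.* Every gain is at most $R\,D_{\rm TV}(p'\|p)$, which proves the first claim. For the second, take $0<\delta<1-\omega/R$ and let only two agents affect the payoff:

| | $a_2=0$ | $a_2=1$ |
|---|---|---|
| $a_1=0$ | $\delta$ | $1$ |
| $a_1=1$ | $1$ | $0$ |

An agent whose two critic values differ by more than $\omega$ moves all its mass to the better action. At or near $(0,0)$, both agents therefore move to $1$. At $(1,1)$, both move to $0$. ∎

This refutes Theorem 4.6 of Su & Lu for every $N\ge2$. Their Lemma 4.4 averages the $N$ linear terms but sums the $N$ penalties. It therefore justifies the coefficient $(N-1)R$, which is $N$ times the stated one and makes every policy a fixed point.

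### 4.2 Monotonic Improvement

For $n\ge1$, define

$$\Lambda_n(z)=\phi(z)+n\phi(-z/n),\qquad \theta_n=\inf_{0<|z|\le1/4}\frac{\Lambda_n(z)}{z^2}.$$

Roughly, $\Lambda_N(z)$ is the team's total penalty when every agent multiplies an action probability $1/N$ by $1+z$. By (1), $\Lambda_n$ is nonincreasing in $n$ and $\Lambda_n(z)\ge n\psi(z/n)$. Hence $\theta_\infty=\lim_n\theta_n$ exists, and

$$\theta_1/N\le\theta_N\le\theta_1.\tag{4}$$

The next lemma bounds the interference between simultaneous updates.

**Lemma 4.2.** *Suppose $\theta_N>0$. Let $F$ be a function of the joint action with values in an interval of length $R$. Let $\boldsymbol p,\boldsymbol p'$ be product distributions, and put $q_i(a_i)=\mathbb E_{p_{-i}}F(a_i,a_{-i})$. Then*

$$\mathbb E_{\boldsymbol p'}F-\mathbb E_{\boldsymbol p}F\ge\sum_{i=1}^N\Big[\langle p'_i-p_i,q_i\rangle-\frac{18R}{\theta_N}D_f(p'_i\|p_i)\Big].$$

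The proof, in Appendix A.2, splits each update into a part with small likelihood ratios and a remainder controlled in total variation. It leads to our main theorem.

**Theorem 4.3.** *Let $f$ be any generator and let $N\ge2$.*

*(a) If $\omega\theta_N\ge18R$, then in every $N$-agent game, from every policy and at every state, iteration (3) satisfies*

$$V^{\boldsymbol\pi_{t+1}}(s)-V^{\boldsymbol\pi_t}(s)\ge\Big(1-\frac{18R}{\omega\theta_N}\Big)\sum_i g_t^i(s)\ge0.\tag{5}$$

*(b) If $\omega\theta_N<R/300$, there are an $N$-agent matrix game with two actions per agent and a full-support policy from which (3) strictly decreases the value.*

The proof is in Appendix A.3. Let the *critical coefficient* $\omega_N^*(f)$ be the infimum of the coefficients for which (3) is always monotone. Then

$$\frac{R}{300\,\theta_N}\le\omega_N^*(f)\le\frac{18R}{\theta_N},$$

with $1/0=\infty$. By (4), it is either infinite already for two agents or at most linear in $N$.

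**Remark.** The proof of monotonicity uses $f$ for one agent at a time. Agents may therefore choose different generators and coefficients, provided each satisfies $\omega_i\theta_N(f_i)\ge18R$.

### 4.3 Convergence

Convergence of values does not imply convergence of policies. Call $f$ *doubling* if, for some $K$, we have $\psi(2z)\le K\psi(z)$ for all $0<z\le1/4$. This holds whenever $\psi$ is comparable to a power of $z$ near zero.

**Theorem 4.4.** *Let $f$ be doubling and let $\omega\theta_N>18R$.*

*(a) From every initial policy, $\sum_t\|\boldsymbol\pi_{t+1}-\boldsymbol\pi_t\|_1<\infty$. In particular, $\boldsymbol\pi_t$ converges to a single policy $\boldsymbol\pi_*$.*

*(b) If also $f$ is differentiable at $1$, $\omega f(0)>R$, and $\boldsymbol\pi_0$ has full support, then $\boldsymbol\pi_*$ is a Markov perfect equilibrium.*

Say that $\omega$ *succeeds* for $N$ if, in every $N$-agent game and from every full-support policy, (3) is monotone and converges to a Markov perfect equilibrium.

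**Corollary 4.5.** *Let $f$ be doubling with $f(0)>0$. Some $\omega$ succeeds for a given $N\ge2$ if and only if $f$ is differentiable at $1$ and*

$$\liminf_{z\to0}\frac{f(1+z)+f(1-z)}{z^2}>0.$$

*A single $\omega$ succeeds for all $N$ if and only if $f$ is differentiable at $1$ and $\liminf_{z\to0}f(1+z)/z^2>0$.*

Both proofs are in Appendix A.5. The doubling hypothesis cannot simply be removed.

**Proposition 4.6.** *There are a generator $f(x)\ge(x-1)^2/2$, differentiable at $1$, and an eight-agent matrix game with the following property. For every $\omega\ge20R$, iteration (3) from the uniform policy, with a common deterministic tie-breaking rule, does not converge.*

The proof is in Appendix A.6.

### 4.4 Partial Observability

Consider a finite-horizon Dec-POMDP with finite state, action and observation sets. Its total reward lies in an interval of length $R$ and has expectation $J(\boldsymbol\pi)$. Each agent acts on its private history $h$ of observations and own actions. We label histories by their owner and discard those that no joint policy reaches.

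Let $P^{\boldsymbol\pi}(h)$ be the probability of reaching $h$. Let $x^{\boldsymbol\pi}(h)\ge P^{\boldsymbol\pi}(h)$ be the product of the owner's action probabilities along $h$. The numbers $x^{\boldsymbol\pi}(h,a)=x^{\boldsymbol\pi}(h)\pi(a|h)$ form the owner's *realization plan*. Policies with the same plan give the same outcomes against all teammates.

For a full-support policy, let $Q^{\boldsymbol\pi}(h,a)$ be the expected total reward given $h$ and $a$. We consider two iterations, each taking a step at all histories simultaneously:

- the *plain* iteration uses the critic $Q^{\boldsymbol\pi_t}(h,\cdot)$;
- the *weighted* iteration uses the counterfactual value $\dfrac{P^{\boldsymbol\pi_t}(h)}{x^{\boldsymbol\pi_t}(h)}Q^{\boldsymbol\pi_t}(h,\cdot)$.

Both critics are determined by the agent's own policy and the distribution of its own experience.

**Theorem 4.7.** *Let $\omega\theta_\infty>4R$, and let $\boldsymbol\pi_0$ have full support.*

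*(a) Both iterations preserve full support and satisfy $J(\boldsymbol\pi_{t+1})\ge J(\boldsymbol\pi_t)$.*

*(b) If $f$ is doubling, the distribution of trajectories converges under both iterations.*

*(c) If $f$ is also differentiable at $1$, then under the weighted iteration all realization plans converge, and their limit is a Nash equilibrium against all history-dependent deviations.*

The proof is in Appendix A.7. Matrix games are one-stage Dec-POMDPs. Thus Theorem 4.3(b) shows that any coefficient valid for all $N$ must satisfy $\omega\theta_\infty\ge R/300$.

## 5 Verification for Specific Divergences

Theorem 4.3 gives the following orders of growth, for fixed $f$.

| Generator | $\omega_N^*(f)/R$ | Some $\omega$ succeeds |
|---|---|---|
| Total variation | $\Theta(1)$ | No |
| $C^2$ near $1$ with $f''(1)>0$ (KL, reverse KL, $\chi^2$, squared Hellinger, Jensen–Shannon) | $\Theta(1)$ | Yes |
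| $\lvert x-1\rvert^\mu$, $1<\mu\le2$ | $\Theta(1)$ | Yes |
| $(x-1)_+^\mu+(1-x)_+^\nu$, $1<\mu\le2<\nu$ | $\Theta\big(N^{(\mu-1)(\nu-2)/(\nu-\mu)}\big)$ | Yes |
| $\lvert x-1\rvert^\mu$, $\mu>2$ | $\infty$ | No |

**Intermediate growth.** In the fourth row, $\Lambda_N(z)/z^2\ge1$ for $0<z\le1/4$. For $z=-y<0$, the ratio is $y^{\nu-2}+N^{1-\mu}y^{\mu-2}$. The first term increases in $y$, the second does not, and they agree at $y_0=N^{-(\mu-1)/(\nu-\mu)}$. Thus $y_0^{\nu-2}\le\theta_N\le2y_0^{\nu-2}$ for large $N$. Taking $\nu=4$ produces every exponent in $(0,1]$.

**Better constants for KL.** Here $p'\propto pe^{q/\omega}$, so $g=\omega[D_{\rm KL}(p'\|p)+D_{\rm KL}(p\|p')]$. Lemma A.2 then gives (5) with the factor $1-R/\omega$. The same substitution in the proofs shows that $\omega>R$ suffices for Theorems 4.4 and 4.7.

Conversely, take $F=\mathbf 1\{a_1\ne a_2\}$, and let both agents play $1$ with probability $(1+x)/2$. The expected payoff is $(1-x^2)/2$, and the update is $x'=\tanh(\operatorname{artanh}x-Rx/(2\omega))$. If $\omega<R/4$, then $|x'|>|x|$ for small $x\ne0$. Hence $R/4\le\omega_N^*(\mathrm{KL})\le R$ for every $N\ge2$.

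## 6 Conclusion and Limitations

The quantity $\theta_N$ determines how strongly independent agents must be regularized to improve together. For doubling generators with $f(0)>0$, differentiability at $1$ and a quadratic lower bound decide whether monotone convergence to equilibrium is possible.

The constants $18$ and $300$ are not optimized. The convergence results give no iteration or sample bounds, and the equilibrium reached need not be globally optimal. Under partial observability we prove the equilibrium property only for the weighted iteration, whose tables can be exponentially large in the horizon.

## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 2005.

P. Alatur, A. Barakat, and N. He. Independent policy mirror descent for Markov potential games: Scaling to large number of players. arXiv:2408.08075, 2024.

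J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

S. Cen, F. Chen, and Y. Chi. Independent natural policy gradient methods for potential games: Finite-time global convergence with entropy regularization. arXiv:2204.05466, 2022.

H. Chen, J. Fan, and A. M.-C. So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536, 2026.

H. Chen and A. M.-C. So. On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035, 2026.

P. Dayan and G. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation*, 1997.

D. Ding, C.-Y. Wei, K. Zhang, and M. Jovanović. Independent policy gradient for large-scale Markov potential games: Sharper rates, function approximation, and game-agnostic convergence. *ICML*, 2022.

R. Fox, S. McAleer, W. Overman, and I. Panageas. Independent natural policy gradient always converges in Markov potential games. *AISTATS*, 2022.

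P. Jordan and M. Kamgarpour. Independent learning of Nash equilibria in partially observable Markov potential games with decoupled dynamics. arXiv:2605.06377, 2026.

A. Kumar and S. Zilberstein. Anytime planning for decentralized POMDPs using expectation maximization. *UAI*, 2010.

K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 1998.

N. Le Roux. Efficient iterative policy optimization. arXiv preprint, 2016.

S. Leonardos, W. Overman, I. Panageas, and G. Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. arXiv:2106.01969, 2021.

G. Palaiopanos, I. Panageas, and G. Piliouras. Multiplicative weights update with constant step-size in congestion games: Convergence, limit cycles and chaos. *NeurIPS*, 2017.

K. Su and Z. Lu. $f$-Divergence policy optimization in fully decentralized cooperative MARL. *TMLR*, 2025. Our numbering, and the statement we refute, refer to the anonymous review manuscript.

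L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. *NeurIPS*, 2007.

# Appendices

## A Proofs

### A.1 Basic Estimates

**Lemma A.1.** *Let $m=D_{\rm TV}(p'\|p)$ and $D=D_f(p'\|p)$. Then $D\ge\psi(m)$. If $p$ has full support, $z=p'/p-1$, and $\tau=\min(nm,1/4)$, then*

$$\theta_n\,\mathbb E_p\big[|z|\min(|z|,\tau)\big]\le2D.\tag{6}$$

*Proof.* Assume first that $p$ has full support and $m>0$. The positive and negative parts of $z$ both have mean $m$. Jensen's inequality gives

$$D_+:=\mathbb E\phi(z_+)\ge\phi(m),\qquad D_-:=\mathbb E\phi(-z_-)\ge\phi(-m).$$

Thus $D=D_++D_-\ge\psi(m)$. For general $p$, mix both distributions with the uniform distribution and let its weight tend to zero. Mixing does not increase $D_f$, by joint convexity.

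Where $z>0$, put $y=\min(z,\tau)$. Since $y\le z$ and $y/n\le m$, (1) gives

$$\theta_ny^2\le\phi(y)+n\phi(-y/n)\le\frac yz\phi(z)+\frac ym\phi(-m).$$

Multiply by $z/y$ and take the expectation over $\{z>0\}$. The right side becomes $D_++\phi(-m)\le D$. Reversing signs gives the same bound over $\{z<0\}$. ∎

The next lemma is the logarithmic bound credited in Section 2.

**Lemma A.2.** *Let $P,P'$ be distributions on a finite set with $P'=P\prod_k(1+z_k)$, where the $z_k$ are functions with values greater than $-1$. If $0\le F\le R$, then*

$$\mathbb E_{P'}F-\mathbb E_PF\ge\mathbb E_P\Big[F\sum_kz_k\Big]-R\,\mathbb E_P\sum_k\big(z_k-\log(1+z_k)\big).$$

*Moreover, $z-\log(1+z)\le z^2$ for $z\ge-1/2$.*

*Proof.* Apply $L-1\ge\log L$ to $L=\prod_k(1+z_k)$, multiply by $F$, and use $z-\log(1+z)\ge0$. For the last claim, $z^2-z+\log(1+z)$ vanishes at zero and has derivative $z(1+2z)/(1+z)$. ∎

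**Lemma A.3.** *Let $p'$ be a step from $p$ for $q$, with gain $g$. For all actions $a,b$ and all $0<y\le1/2$,*

$$g\ge\min\{p(a),p(b)\}\big(y|q(a)-q(b)|-\omega\psi(y)\big).\tag{7}$$

*If $p$ has full support, $z=p'/p-1$, and $z(a)<0<z(b)$, then*

$$\omega\Big(\frac{\phi(z(a))}{|z(a)|}+\frac{\phi(z(b))}{z(b)}\Big)\le q(b)-q(a).\tag{8}$$

*Proof.* Put $v=\min\{p(a),p(b)\}$. Starting from $p$, transfer mass $vy$ from the worse action to the better one. By (1), the divergence is at most $v\psi(y)$. The objective value of $p'$ is at least that of this distribution, which gives (7).

For (8), start from $p'$ and transfer a small mass $\eta$ from $b$ to $a$. By (1), the penalty falls by at least $\eta$ times the left side of (8). The linear term falls by $\eta(q(b)-q(a))$. Optimality of $p'$ gives the claim. ∎

**Lemma A.4.** *Let $f$ be differentiable at $1$. Suppose every $p_t$ has full support, $p_{t+1}$ is a step from $p_t$ for $q_t$, and $q_t\to q_*$. Then $\langle p_t,q_t\rangle\to\max_aq_*(a)$.*

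*Proof.* Let $B$ be a nonempty upper level set of $q_*$. For large $t$, we have $q_t(a)>q_t(b)$ whenever $a\in B$ and $b\notin B$. If $p_{t+1}(B)<p_t(B)$, some such pair has $z(a)<0<z(b)$, contradicting (8). So $p_t(B)$ is eventually nondecreasing and has a positive limit. It follows that $\langle p_t,q_*\rangle$ converges, and hence that the gains tend to zero.

Now take $B=\arg\max q_*$. Differentiability gives $\psi(y)=o(y)$. Applying (7) with a small fixed $y$ shows that $p_t(a)p_t(b)\to0$ for all $a\in B$ and $b\notin B$. Thus $p_t(B)(1-p_t(B))\to0$, and so $p_t(B)\to1$. ∎

### A.2 Proof of Lemma 4.2

*Proof.* Shift $F$ into $[0,R]$. By the mixing argument of Lemma A.1, we may assume that every $p_i$ has full support. Define $z_i,m_i,D_i,\tau_i$ as in that lemma, with $n=N$.

**Splitting the update.** Let $c_i$ be $z_i$ clipped to $[-\tau_i,\tau_i]$, and let $r_i=z_i-c_i$. With expectations under $p_i$, put

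$$u_i=c_i-\mathbb Ec_i,\qquad \tilde p_i=p_i(1+u_i),\qquad v_i=D_{\rm TV}(p'_i\|\tilde p_i).$$

Here $|u_i|\le1/2$ and $\mathbb Eu_i=0$, so $\tilde p_i$ is a distribution. Since $z_i-u_i=r_i-\mathbb Er_i$,

$$v_i=\tfrac12\mathbb E|r_i-\mathbb Er_i|\le\max\{\mathbb E(r_i)_+,\mathbb E(r_i)_-\}\le\min\{m_i,\mathbb E|r_i|\}.$$

Also $|z_i|\min(|z_i|,\tau_i)=c_i^2+\tau_i|r_i|$ and $\mathbb Eu_i^2\le\mathbb Ec_i^2$. Define

$$U=\sum_i\mathbb Eu_i^2,\qquad v=\sum_iv_i,\qquad W=\sum_iv_i\min(Nv_i,1/4).$$

Summing (6) over the agents gives

$$U+W\le\frac2{\theta_N}\sum_iD_i.\tag{9}$$

**From $\boldsymbol p$ to $\tilde{\boldsymbol p}$.** Lemma A.2 gives

$$\mathbb E_{\tilde{\boldsymbol p}}F-\mathbb E_{\boldsymbol p}F\ge\sum_i\langle\tilde p_i-p_i,q_i\rangle-RU.\tag{10}$$

Its last claim also gives $D_{\rm KL}(\boldsymbol p\|\tilde{\boldsymbol p})\le U$. By Pinsker's inequality, $D_{\rm TV}(\tilde{\boldsymbol p}\|\boldsymbol p)\le\sqrt{U/2}$.

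**From $\tilde{\boldsymbol p}$ to $\boldsymbol p'$.** Replace $\tilde p_i$ by $p'_i$ one agent at a time. At the $i$th replacement, the other agents' joint distribution is within total variation distance $d=\min(1,v+\sqrt{U/2})$ of $p_{-i}$. The corresponding critic is within $Rd$ of $q_i$ in every coordinate. Since $\|p'_i-\tilde p_i\|_1=2v_i$,

$$\mathbb E_{\boldsymbol p'}F-\mathbb E_{\tilde{\boldsymbol p}}F\ge\sum_i\langle p'_i-\tilde p_i,q_i\rangle-2Rvd.\tag{11}$$

**Bounding the error.** We have

$$2vd\le\tfrac{33}{16}v\min(v,1)+8U.$$

For $v\ge1$ this follows from $d\le1$. For $v\le1$ it follows from $v\sqrt{2U}\le v^2/16+8U$.

Next put $y=\min(v,1)/4$. Then $v_i\min(Nv_i,1/4)\ge yv_i-y^2/(4N)$. Indeed, complete the square if $Nv_i\le1/4$, and use $y\le1/4$ otherwise. Summing gives

$$W\ge yv-y^2/4\ge\tfrac{15}{64}v\min(v,1).$$

Consequently $U+2vd\le9U+\frac{44}{5}W\le9(U+W)$. Add (10) and (11), and apply (9). ∎

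### A.3 Proof of Theorem 4.3

*Proof of (a).* Put $\delta(s)=\mathbb E_{\boldsymbol a\sim\boldsymbol\pi_{t+1}}Q^{\boldsymbol\pi_t}(s,\boldsymbol a)-V^{\boldsymbol\pi_t}(s)$. Lemma 4.2 and (2) give

$$\delta(s)\ge\Big(1-\frac{18R}{\omega\theta_N}\Big)\sum_ig_t^i(s)\ge0.$$

If $P_{t+1}$ is the state transition matrix of $\boldsymbol\pi_{t+1}$, the Bellman equations give $V^{\boldsymbol\pi_{t+1}}-V^{\boldsymbol\pi_t}=\sum_{k\ge0}(\gamma P_{t+1})^k\delta\ge\delta$. ∎

*Proof of (b).* Choose $0<|z|\le1/4$ with $\omega\Lambda_N(z)<Rz^2/300$, and choose $\epsilon\in(|z|/50,|z|/48)$. Let actions be $0$ or $1$, and let $Y=\sum_ia_i$. Define

$$F=(1-\epsilon)\mathbf 1\{Y=1\}+\epsilon\mathbf 1_E,\qquad E=\begin{cases}\{Y\ge1\},&z>0,\\ \{Y=0\},&z<0.\end{cases}$$

Initially each agent plays $1$ with probability $1/N$. Put $\beta=(1-1/N)^{N-1}>1/e$. Given either action of an agent, the event $Y=1$ has probability $\beta$. The critic of action $1$ minus that of action $0$ is therefore $\Delta=\operatorname{sign}(z)R\epsilon\beta$.

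Write the new probability as $(1+x)/N$, where $-1\le x\le N-1$. Each agent maximizes the concave function

$$x\Delta-\omega\Lambda_{N-1}(x).$$

Its maximizer is unique for all but countably many $\Delta$. Choose $\epsilon$ accordingly, so that all agents select the same $x$.

By (1) and $N\ge2$, we have $\Lambda_{N-1}(z/2)\le\Lambda_N(z)/2$. The objective at $z/2$ therefore exceeds that at $z/4$ by at least

$$\frac{|z\Delta|}{4}-\frac{\omega\Lambda_N(z)}2>\frac{Rz^2}{200e}-\frac{Rz^2}{600}>0.$$

By concavity, $|x|\ge|z|/4$. Set $y=\min(|x|,1)$.

After the update,

$$\Pr(Y=1)=\beta(1+x)\Big(1-\frac{x}{N-1}\Big)^{N-1}\le\beta(1+x)e^{-x}\le\beta(1-y^2/4).$$

For $x\le1$, the last inequality follows from $1-(1+x)e^{-x}=x^2\int_0^1se^{-sx}ds\ge(1-2/e)x^2$. For $x>1$, use that $(1+x)e^{-x}$ is decreasing.

The joint distribution moves by at most $y$ in total variation, so $\Pr(E)$ increases by at most $y$. Thus $\mathbb EF$ changes by at most $\epsilon y-(1-\epsilon)\beta y^2/4$. This is negative, because $\epsilon<1/192$ and

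$$\frac{4\epsilon}{(1-\epsilon)\beta}<\frac{4e}{48}\cdot\frac{192}{191}|z|<\frac{|z|}4\le y.\qquad∎$$

### A.4 A Finite-Length Lemma

We treat both observation models together. Let $\Pi$ be a finite product of simplices, with blocks $\pi_h$, and let $X\subseteq\Pi$ be semialgebraic. Let $J$ be a rational function without poles on $\Pi$. Let $w_h:X\to[0,1]$ and $q_h:X\to\mathbb R^{A_h}$ be semialgebraic, with the entries of each $q_h$ differing by at most $R$. Assume that on $X$,

$$dJ(\pi)[\xi]=\sum_hw_h(\pi)\langle q_h(\pi),\xi_h\rangle\tag{12}$$

whenever every block of $\xi$ sums to zero.

**Lemma A.5.** *Let $f$ be doubling with $\theta_1>0$. Suppose $\pi_t\in X$, and each $\pi_{t+1,h}$ is a step from $\pi_{t,h}$ for $q_h(\pi_t)$, with gain $g_{t,h}$. Put*

$$\Gamma_t=\sum_hw_h(\pi_t)g_{t,h},\qquad m_t=\max_hw_h(\pi_t)D_{\rm TV}(\pi_{t+1,h}\|\pi_{t,h}).$$

*If $J(\pi_{t+1})-J(\pi_t)\ge\sigma\Gamma_t$ for all $t$ and some $\sigma>0$, then $\sum_tm_t<\infty$.*

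We use three standard facts (Bochnak et al., 1998; van den Dries, 1998):

1. Sets and functions defined by first-order formulas from semialgebraic data are semialgebraic.
2. A semialgebraic family of nonempty sets has a semialgebraic selection.
3. A bounded semialgebraic function of small $e>0$ has a convergent Puiseux expansion with nonnegative exponents. Near zero it therefore vanishes identically or nowhere, and its derivative is $O(e^{\alpha-1})$ for some $\alpha>0$.

*Proof.* Choose an integer $k\ge2$ with $2^k\ge K$. Repeated doubling gives

$$\psi(y)\le(2y/x)^k\psi(x)\qquad(0<x\le y\le1/2).\tag{13}$$

Define the semialgebraic function

$$G(\pi)=\max_{h,a,b}\big(w_h\min\{\pi_h(a),\pi_h(b)\}\big)^{1-1/k}\,|q_h(a)-q_h(b)|.$$

Below, $c$ and $C$ denote positive constants that do not depend on $t$ or $e$.

**Step 1: $G(\pi_t)m_t\le C\Gamma_t$.** Drop the index $t$ and assume $Gm>0$. By (1), (2) and Lemma A.1,

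$$\omega\psi(m)\le\Gamma.\tag{14}$$

For a maximizing triple $(h,a,b)$, write $G=W^{1-1/k}\Delta$, where $W=w_h\min\{\pi_h(a),\pi_h(b)\}\in(0,1]$. Put $y=mW^{-1/k}\ge m$.

If $y\le1/2$, then (7), (13) and (14) give

$$\Gamma\ge Wy\Delta-\omega W\psi(y)\ge Gm-2^k\omega\psi(m)\ge Gm-2^k\Gamma.$$

If $y>1/2$, then $W^{1/k}<2m$, so $Gm\le2^{k-1}Rm^k$. By (13), $\psi(m)\ge\psi(m/2)\ge(m/2)^k\psi(1/2)$. Now (14) again gives $Gm\le C\Gamma$.

**Step 2: a weighted Łojasiewicz inequality.** Let $J_*=\lim_tJ(\pi_t)$. We claim that for some $\alpha\in(0,1)$,

$$G(\pi)\ge c\,(J_*-J(\pi))^{1-\alpha}\tag{15}$$

whenever $\pi\in X$ and $J_*-J(\pi)$ is positive and sufficiently small. We follow the curve-selection method of Kurdyka (1998).

The positive values of $J_*-J$ on $X$ form a semialgebraic set. Either they stay away from zero, and the claim is vacuous, or they include all small $e>0$. In the latter case, let $\underline G(e)$ be the infimum of $G$ on $\{\pi\in X:J(\pi)=J_*-e\}$. Select a semialgebraic curve $\pi(e)$ in these level sets with $G(\pi(e))\le\underline G(e)+e$.

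In each block choose an action $b_h$ whose probability has a positive limit as $e\downarrow0$. Differentiating along the curve, (12) gives

$$-1=\sum_h\sum_{a\ne b_h}w_h\big(q_h(a)-q_h(b_h)\big)\dot\pi_h(a).$$

Coordinates that vanish identically contribute nothing. For the others, $w_h\le w_h^{1-1/k}$ and the choice of $b_h$ give $w_h|q_h(a)-q_h(b_h)|\le CG\,\pi_h(a)^{1/k-1}$. Therefore

$$1\le CG\sum_{h,a}\Big|\frac d{de}\pi_h(a)^{1/k}\Big|\le CG\,e^{\alpha-1}$$

for some $\alpha\in(0,1)$, by the third fact above. Thus $\underline G(e)+e\ge ce^{1-\alpha}$. Since $e=o(e^{1-\alpha})$, this proves (15).

**Step 3: summation.** Put $e_t=J_*-J(\pi_t)$. If some $e_t=0$, then $\Gamma$ vanishes from that time on, and so does $m$ by (14). Otherwise, Steps 1 and 2 give, for large $t$,

$$m_t\le C(e_t-e_{t+1})e_t^{\alpha-1}\le\frac C\alpha\big(e_t^\alpha-e_{t+1}^\alpha\big).$$

The right side telescopes. ∎

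### A.5 Proofs of Theorem 4.4 and Corollary 4.5

*Proof of Theorem 4.4.* Use blocks $h=(i,s)$, let $X=\Pi$, and put $J(\boldsymbol\pi)=\frac{1-\gamma}{|S|}\sum_sV^{\boldsymbol\pi}(s)$. Let $d^{\boldsymbol\pi}$ be the normalized discounted state occupancy from a uniform start. Differentiating the Bellman equation gives (12) with

$$q_{(i,s)}=Q_i^{\boldsymbol\pi}(s,\cdot),\qquad w_{(i,s)}=d^{\boldsymbol\pi}(s)\in\Big[\frac{1-\gamma}{|S|},1\Big].$$

All these functions are rational without poles on $\Pi$. Inequality (5) supplies the increase required by Lemma A.5. The weights are bounded below, so (a) follows.

For (b), suppose a step from a full-support distribution removes an action $a$. Then $z(a)=-1$, and (8) implies $\omega f(0)\le R$, a contradiction. Hence every iterate has full support. The critics converge by (a) and continuity. Lemma A.4 shows that each $\pi_*^i(\cdot|s)$ is supported on the maximizers of $Q_i^{\boldsymbol\pi_*}(s,\cdot)$. ∎

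*Proof of Corollary 4.5.* The first limit condition is equivalent to $\theta_1>0$, and so to $\theta_N>0$ by (4). If $f$ is differentiable at $1$, then $\Lambda_n(z)\downarrow\phi(z)$, so the second limit condition is equivalent to $\theta_\infty>0$. Sufficiency follows from Theorems 4.3(a) and 4.4. Theorem 4.3(b) shows that positivity of $\theta_N$, respectively $\theta_\infty$, is necessary.

Finally, suppose $\kappa=f'(1+)-f'(1-)>0$. Lemma A.1 gives $D_f\ge\psi(D_{\rm TV})\ge\kappa D_{\rm TV}$. Take a matrix game in which only agent $1$ matters, with two critic values differing by a positive amount smaller than $\omega\kappa$. The uniform policy never moves and is not an equilibrium. ∎

### A.6 Proof of Proposition 4.6

*Proof.* Put $\epsilon_k=2^{-10^k}$ for $k\ge0$, so that $\epsilon_{k+1}=\epsilon_k^{10}$. Let $\phi$ be even and continuous, with $\phi(0)=0$, slope $\epsilon_k$ on $(\epsilon_{k+1},\epsilon_k)$, and slope $z$ for $z>1/2$. Then $\phi$ is convex, $\phi'(0)=0$, and $\phi(z)\ge z^2/2$. Set $f(x)=\phi(x-1)$.

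Consider an agent with two actions whose critic values differ by $\omega y$, where $y\ge0$. Let $p$ be its smaller action probability. A step moves mass $pz$ toward the better action, for some $z\ge0$. The derivative of $D_f/p$ in $z$ lies between $\phi'(z)$ and $2\phi'(z)$ almost everywhere. Hence

$$z\le y\le\tfrac1{20},\qquad y>2\epsilon_k\Rightarrow z\ge\epsilon_k,\qquad y<\epsilon_k\Rightarrow z\le\epsilon_{k+1}.\tag{16}$$

On $\{0,1\}^8$, take

$$F=1-\tfrac14a_1a_2\big[1+(a_7-\tfrac14)(a_8-\tfrac14)\big]-\tfrac14a_3a_4a_5a_6\big[1+(a_7-\tfrac34)(a_8-\tfrac34)\big]\in[0,1].$$

By symmetry, the groups $\{1,2\}$, $\{3,4,5,6\}$ and $\{7,8\}$ play $1$ with common probabilities $u_t$, $v_t$ and $x_t$. Their critic differences between actions $1$ and $0$, divided by $R/4$, are

$$-u\big[1+(x-\tfrac14)^2\big],\qquad -v^3\big[1+(x-\tfrac34)^2\big],\qquad -u^2(x-\tfrac14)-v^4(x-\tfrac34).$$

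Thus $u_t$ and $v_t$ are nonincreasing. Also $x_t\in[1/5,4/5]$, because its steps are at most $1/40$ and, from outside $[1/4,3/4]$, never lead farther from that interval.

Fix a large $k$. Write $\epsilon=\epsilon_k$, $L=\log(1/\epsilon)$ and $\lambda=t\epsilon^{10}$. Implied constants may depend on $\omega/R$ but not on $k$. We claim that for $\epsilon^{-2}\le t\le L\epsilon^{-10}$,

$$u_t\asymp\epsilon e^{-\lambda},\qquad v_t\asymp\epsilon^{1/3}e^{-\lambda}.\tag{17}$$

For the first two groups, $y\asymp u$ and $y\asymp v^3$, respectively. Once $u$ is below a small multiple of $\epsilon$, (16) limits each relative decrease to $\epsilon^{10}$. No single step halves $u$. This proves the lower bound for $u_t$, and the same argument with $\epsilon^{1/3}$ proves it for $v_t$.

These lower bounds give $y\gtrsim\epsilon^4$ throughout the stated interval, so each relative decrease is at least $\epsilon^{10}$. Moreover, $y>2\epsilon$ cannot persist through time $\epsilon^{-2}$, since the probability would then fall below $e^{-1/\epsilon}$. So $u\lesssim\epsilon$ and $v\lesssim\epsilon^{1/3}$ by that time, and the upper bounds in (17) follow.

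Consider the times in (17) with $\lambda\le L/4$. There $u^2/v^4\lesssim\epsilon^{1/6}$. While $x\le2/3$, the third group prefers action $1$, with $y\gtrsim v^4\gtrsim\epsilon^{7/3}$. By (16), $x$ increases by at least $\epsilon^{10}/5$ per step. Since $L$ is large, $x$ exceeds $2/3$ during this interval.

For $L/2\le\lambda\le L$, we instead have $u^2/v^4\gtrsim\epsilon^{-1/3}$. While $x\ge1/3$, the third group prefers action $0$, with $y\gtrsim u^2\gtrsim\epsilon^4$. By the same argument, $x$ falls below $1/3$. Both events occur for every large $k$, so $x_t$ does not converge. ∎

### A.7 Proof of Theorem 4.7

*Proof.* Let $q_h$ be the critic used at $h$. Put $w_h=P^{\boldsymbol\pi}(h)$ for the plain iteration and $w_h=x^{\boldsymbol\pi}(h)$ for the weighted one. In both cases the entries of $q_h$ differ by at most $R$, and

$$w_hq_h=P^{\boldsymbol\pi}(h)Q^{\boldsymbol\pi}(h,\cdot),\qquad P^{\boldsymbol\pi}(h)\le w_h\le1.\tag{18}$$

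**(a)** We first show that every step has $|z|\le1/4$. Otherwise, take $a$ with $|z(a)|>1/4$ and $b$ with $z(b)$ of the opposite sign. Put $y=\operatorname{sign}(z(a))/4$. For $n\ge1/(4|z(b)|)$, (1) gives

$$\frac{\phi(z(a))}{|z(a)|}+\frac{\phi(z(b))}{|z(b)|}\ge4\Lambda_n(y)\ge\frac{\theta_\infty}4>\frac R\omega,$$

contradicting (8). In particular, full support is preserved. Applying (6) with large $n$, and then (2), gives at each history

$$R\,\mathbb Ez_h^2\le\frac{2R}{\omega\theta_\infty}g_h\le\frac{g_h}2.$$

The likelihood ratio of a trajectory is the product of $1+z_h(a)$ over its decisions. After shifting the total reward into $[0,R]$, Lemma A.2 and (18) give

$$J(\boldsymbol\pi_{t+1})-J(\boldsymbol\pi_t)\ge\sum_hw_hg_h-R\sum_hP^{\boldsymbol\pi_t}(h)\,\mathbb Ez_h^2\ge\frac12\sum_hw_hg_h.$$

**(b)** Let $X$ be the set of full-support policies. The functions $J$ and $w_h$ are polynomial, and $q_h$ is rational on $X$. Each history occurs at most once in a trajectory, so differentiation and (18) give (12). Lemma A.5 yields

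$$\sum_t\sum_hw_h(\boldsymbol\pi_t)D_{\rm TV}(\pi_{t+1,h}\|\pi_{t,h})<\infty.\tag{19}$$

Couple trajectories under $\boldsymbol\pi_t$ and $\boldsymbol\pi_{t+1}$ until their first different action. Their distributions are within total variation distance $\sum_hP^{\boldsymbol\pi_t}(h)D_{\rm TV}(\pi_{t+1,h}\|\pi_{t,h})$. This is summable in $t$ by (18) and (19).

**(c)** Telescope the product defining a realization plan, using old probabilities before the changed factor. This gives

$$|x^{\boldsymbol\pi_{t+1}}(h,a)-x^{\boldsymbol\pi_t}(h,a)|\le\sum_{h'\preceq h}x^{\boldsymbol\pi_t}(h')D_{\rm TV}(\pi_{t+1,h'}\|\pi_{t,h'}).$$

By (19), all realization plans converge under the weighted iteration. Any accumulation point $\boldsymbol\pi_*$ of the policies has these limiting plans.

Fix an agent, and let $F$ be the total reward. The agent's weighted critic is

$$q_t(h,a)=\frac{\mathbb E_{\boldsymbol\pi_t}[F\,\mathbf 1\{(h,a)\text{ occurs}\}]}{x^{\boldsymbol\pi_t}(h,a)}.$$

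At the last stage, the agent's own probabilities cancel. What remains is a polynomial in the other agents' realization plans, so it converges. At earlier stages,

$$q_t(h,a)=\sum_{h'}v_t(h'),\qquad v_t(h')=\langle\pi_{t,h'},q_t(h',\cdot)\rangle,$$

where $h'$ ranges over the agent's immediate successors of $(h,a)$.

Backward induction and Lemma A.4 show that $q_t\to q_*$ and $v_t\to v_*$ at every history, with $v_*(h)=\max_aq_*(h,a)$. These are the dynamic programming equations for a best response to $\pi_*^{-i}$. Summing over the agent's initial histories gives

$$J(\boldsymbol\pi_*)=\lim_t\sum_{h\text{ initial}}v_t(h)=\sum_{h\text{ initial}}v_*(h)=\max_{\pi^i}J(\pi^i,\pi_*^{-i}).$$

This holds for every agent, so $\boldsymbol\pi_*$ is a Nash equilibrium. ∎
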